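# The number of stable matching polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many different stable matching polytopes there are on $n$ agents with strict, possibly incomplete, preference lists. Equivalently, we count solvable instances up to having the same stable matchings. We prove that the answer is $(n/\ln n)^{2n^2/3}e^{O(n^2)}$, and that $(n/\ln n)^{n^2/3}e^{O(n^2)}$ of these polytopes come from bipartite reducible instances. Thus the stable matchings retain, to first order, two thirds of the bits needed to write down an arbitrary instance. The upper bound is given by a polynomial-time encoding from which an equivalent instance can be recovered in polynomial time. We also show that almost every polytope requires a nearly complete graph, of which only $\Theta(n^2/\ln n)$ edges occur in stable matchings. Finally, for lists of length at most $n^\alpha$ with $0<\alpha<1$ fixed, we determine the logarithm of the count asymptotically. Its behaviour changes at $\alpha=1/3$.

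## 1 Introduction

An instance $(G,\prec)$ of the *stable matching problem* consists of a graph $G=(V,E)$ and, for each agent $v\in V$, a strict order $\prec_v$ on its neighbors. We write $u\prec_v w$ when $v$ prefers $u$ to $w$. An edge *blocks* a matching if each of its ends is unmatched or prefers the other end to its partner. A matching is *stable* if no edge blocks it, and an instance is *solvable* if it has a stable matching. Gale and Shapley [8] proved that bipartite instances are solvable.

Let $\mathcal S(G,\prec)$ be the set of stable matchings. The *stable matching polytope* is the convex hull of their incidence vectors in $\mathbb R^{\binom V2}$. Two instances on $V$ are *equivalent* if they have the same stable matchings, that is, the same polytope. The weighted stable matching problem depends only on the equivalence class. Conversely, the maximum weights for all $0/1$ weight functions determine the class: the all-ones weights give the common size of the stable matchings, and a matching of that size can be tested by using its incidence vector as the weights.

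Farczadi and Guričanová [6] simplify an instance within its class. They delete redundant edges until a canonical subgraph $H$ remains, and they call an instance *bipartite reducible* if some bipartite subgraph is equivalent to it. This suggests a quantitative question. Once everything redundant has been discarded, how much of an instance is left? In other words, how many equivalence classes are there, and how many of them contain a bipartite reducible instance?

### 1.1 Our contribution and results

Let $P(n)$ be the number of nonempty stable matching polytopes on $V=\{1,\dots,n\}$. Let $P_{\rm bip}(n)$ count those that come from bipartite reducible instances or, what is the same, from bipartite instances. Error terms $O(\cdot)$ may have either sign.

**Result 1.** *We have*
$$P(n)=\Big(\frac n{\ln n}\Big)^{2n^2/3}e^{O(n^2)}\qquad\text{and}\qquad P_{\rm bip}(n)=\Big(\frac n{\ln n}\Big)^{n^2/3}e^{O(n^2)}.$$
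*The estimates remain true if $G$ is required to be $K_n$ and $K_{\lfloor n/2\rfloor,\lceil n/2\rceil}$, respectively.*

For comparison, there are $n^{n^2}e^{O(n^2)}$ instances, and Example 1 shows that there are just as many reduced instances $(H,\prec)$ when $6\mid n$. In the classical marriage problem with $k$ men and $k$ women, the $(k!)^{2k}=k^{2k^2}e^{O(k^2)}$ preference profiles give $(k/\ln k)^{4k^2/3}e^{O(k^2)}$ different sets of stable matchings.

The upper bound is algorithmic.

**Result 2.** *A solvable instance with $n$ agents and $m$ edges can be encoded in polynomial time using $\frac43m\log_2(n/\ln n)+O(n^2)$ bits, so that an equivalent instance can be computed from the code in polynomial time.*

By Result 1, this length is optimal in the worst case up to $O(n^2)$ bits, both on complete graphs and on balanced complete bipartite graphs. Next we describe a typical polytope. Call an edge *stable* if it lies in some stable matching.

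**Result 3.** *There is a constant $C$ such that, for large $n$, all but an $e^{-n^2}$ fraction of the $P(n)$ polytopes have the following property. Every instance with that polytope has at least $n^2/2-Cn^2/\ln n$ edges, and the number of stable edges lies between $n^2/(C\ln n)$ and $Cn^2/\ln n$.*

So for a typical polytope almost every edge lies in no stable matching, and yet no equivalent instance is appreciably sparser.

Finally, let $P(n,\Delta)$ count the nonempty polytopes of instances whose lists have length at most $\Delta$.

**Result 4.** *Fix $0<\alpha<1$ and let $\Delta=\lfloor n^\alpha\rfloor$. Then*
$$\ln P(n,\Delta)=\Big(\min\{1+\alpha,\tfrac43\}+o(1)\Big)\frac{n\Delta}2\ln n .$$
*The same holds if only bipartite instances are allowed.*

The term $1+\alpha$ is the trivial bound obtained by counting instances. Hence it is exactly for $\alpha>1/3$ that passing to equivalence classes improves the leading term.

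### 1.2 Related work

The stable matchings of an instance are represented by a rotation poset of size $O(n^2)$. This is due to Irving and Leather [11] for bipartite graphs and to Gusfield [10] in general. Feder [7] gave a representation by 2-SAT. These representations take $O(n^2\log n)$ bits, while communication arguments [9] show that $\Omega(n^2)$ bits are needed. Cheng and Rosenbaum [4] recently used the rotation poset to solve the weighted problem on instances close to bipartite ones.

Earlier counting results concern other quantities. One instance has at most exponentially many stable matchings [12], and the base of the exponential has recently been improved [13]. Borodin et al. [3] enumerate special preference profiles, and Echenique [5] studies which matchings can be stable simultaneously. We know of no previous estimate for the number of solution sets.

A baseline can be assembled from known results. Each of the $k^{k^2}e^{O(k^2)}$ Latin squares of order $k$ defines a marriage instance in which its symbol classes are stable matchings. By [12], at most $e^{O(k^2)}$ squares give the same polytope. The number of marriage polytopes is therefore between $k^{k^2}$ and $k^{2k^2}$, up to factors $e^{O(k^2)}$. Result 1 improves both exponents and makes them meet.

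Several of our tools are adapted from earlier work. The order on arcs in Section 3 is a form of the implication order behind [7, 10], and Lemma 2 uses a standard rotation argument. Algorithm 1 is the procedure of Kleitman and Winston [14], whose use for counting antichains is developed in [2, 15]. The gadget in Section 4 is related to the doubling construction of [11], and the use of non-stable edges to impose constraints goes back to [7, 11]. The main new steps are the four-dimensional antichain bound and a construction that attains it.

## 2 Preliminaries

Throughout, $n\ge2$. All instances in Sections 2 and 3 are solvable. We write $M(v)$ for the partner of $v$ in $M$, and $\preceq_v$ for "$\prec_v$ or equal".

**Lemma 1** (Abeledo and Rothblum [1]).

(i) *All stable matchings cover the same set $V^1$ of agents.*

(ii) *If $M$ is a stable matching and $uv\notin M$ is a stable edge, then exactly one of $u,v$ prefers the other to its partner in $M$.*

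Part (ii) follows from their theorem that a fractional stable matching satisfies the stability inequality of each edge in its support with equality. Apply it to the midpoint of $M$ and a stable matching containing $uv$.

Let $\overline E$ be the set of stable edges, let $s=|\overline E|$, and let $\overline H=(V,\overline E)$. The set $\overline E$ can be computed in polynomial time [6, 10].

**Definition 1.** The *skeleton* of an instance is $\overline H$ together with the restricted preferences. An edge of $E\setminus\overline E$ is *inner* if each of its ends ranks it above at least one stable edge.

The algorithm of [6] repeatedly deletes a non-stable edge that is last on the list of one of its ends. Its output $H$ therefore consists of the stable edges and the inner edges.

**Definition 2.** A matching $M\subseteq\overline E$ is *tight* if it covers $V^1$ and, for every $uv\in\overline E\setminus M$, exactly one of $u,v$ prefers the other to its partner. Let $\mathcal X$ be the set of tight matchings.

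The set $\mathcal X$ depends only on the skeleton, and it contains $\mathcal S(G,\prec)$ by Lemma 1.

## 3 Identifying redundant preferences

We first observe that $(H,\prec)$ can retain a great deal of irrelevant information.

**Example 1.** Let $6\mid n$, and divide the agents into copies of $K_{3,3}$ with both sides indexed by $\mathbb Z_3$. Within a copy, man $x$ ranks the women $x,x+1,x+2$ in this order, and woman $y$ ranks the men $y+1,y+2,y$. Each agent inserts all $n-6$ agents of the other copies, in any order, between its second and third choices.

Giving everyone their second choice is stable. So is the matching obtained from it by giving one side of one copy their first choices. Hence all edges within copies are stable. By Lemma 1(ii), no edge between copies is stable, so all such edges are inner and $H=G$. We obtain $((n-6)!)^n=n^{n^2}e^{O(n^2)}$ reduced instances. They are all equivalent, because the order of the inserted agents does not affect the stability of a matching that uses only edges within copies.

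We will show that, in general, an inner edge matters only through its position relative to the stable edges, and that only the maximal positions matter. We need the following lemma, whose proof is in the Appendix.

**Lemma 2.** *For every inner edge $uw$ there is a stable matching in which both $u$ and $w$ prefer their partners to each other.*

Let $A=\{(u,v):uv\in\overline E\}$ be the set of *arcs*, so that $|A|=2s$. For $(u,v)\in A$ define
$$X_{(u,v)}=\{M\in\mathcal X: v\preceq_u M(u)\}=\{M\in\mathcal X: M(v)\preceq_v u\}.$$
The two descriptions agree by tightness. Let $\le$ be the reflexive and transitive closure of the following relations between arcs:
$$(u,v)<(u,v')\ \text{ if } v'\prec_u v,\qquad\qquad (u,v)<(u',v)\ \text{ if } u\prec_v u'.\tag{1}$$

**Lemma 3.** *The relation $\le$ is a partial order on $A$, and $a\le a'$ implies $X_a\subseteq X_{a'}$. The map $(u,v)\mapsto(v,u)$ reverses this order.*

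*Proof.* Let $a<a'$ be one of the relations (1). The appropriate description of $X$ gives $X_a\subseteq X_{a'}$. The inclusion is strict, since a stable matching containing the edge of $a'$ lies in $X_{a'}\setminus X_a$. Hence the relations have no cycle. Reversing arcs exchanges the two rules in (1) and reverses their direction. ∎

Give $Q=A\times A$ the product order.

**Definition 3.** Let $uw$ be an inner edge, with $u<w$ as integers. Let $v$ be the best stable partner of $u$ among those that $u$ ranks below $w$. Let $z$ be the best stable partner of $w$ among those that $w$ ranks below $u$. The *position* of $uw$ is $((u,v),(w,z))\in Q$. Let $F$ be the set of maximal elements among the positions of the inner edges.

If $G$ has at most $m$ edges, then $F$ is an antichain with at most $m-s$ elements.

From the skeleton and $F$ we build an instance $(G',\prec')$. For each $((u,v),(w,z))\in F$, add the edge $uw$ to the skeleton. Place $w$ in the gap just above $v$ on the list of $u$, and $u$ in the gap just above $z$ on the list of $w$. Agents placed in the same gap are ordered by their numbers. An added edge then compares with every stable edge as it did in $(G,\prec)$.

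**Theorem 1.** *The instances $(G,\prec)$ and $(G',\prec')$ are equivalent. In particular, the skeleton and $F$ determine the polytope.*

*Proof.* Write $\mathcal S$ and $\mathcal S'$ for the two sets of stable matchings, and let $M\in\mathcal X$. No edge of $\overline E$ blocks $M$.

An edge that is neither stable nor inner does not block $M$ either. If both its ends are in $V^1$, then one of them prefers all its stable partners to the other. If one end is outside $V^1$, then the other end is in $V^1$ and prefers all its stable partners to it, since otherwise the edge would block a stable matching.

An inner edge with position $(a,b)$ blocks $M$ exactly when $M\in X_a\cap X_b$. By Lemma 3, if some inner edge blocks $M$, then so does one whose position is in $F$. Therefore $\mathcal S=\mathcal S\cap\mathcal X=\mathcal S'\cap\mathcal X$.

It remains to prove that $\mathcal S'\subseteq\mathcal X$. For each added edge, Lemma 2 gives a matching in $\mathcal S\subseteq\mathcal S'$ in which both ends prefer their partners. By Lemma 1(ii), applied to $(G',\prec')$, the added edge is not stable in that instance. So the two instances have the same skeleton, and Lemma 1 gives $\mathcal S'\subseteq\mathcal X$. ∎

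### 3.1 Algorithm

We encode the skeleton and $F$ separately. For the skeleton, one small number per edge is enough. The proof is in the Appendix.

**Lemma 4.** *Suppose that $\overline H$ has maximum degree at most $\Delta$. In polynomial time one can assign to each stable edge a number in $\{1,\dots,4\Delta\}$, so that the skeleton can be recovered in polynomial time from $\overline H$ and these numbers.*

The next lemma is the source of the exponent $4/3$. Put $L=8ns$.

**Lemma 5.** *Every nonempty $Y\subseteq Q$ has an element $y$ such that at least $(|Y|/L)^4$ elements $y'\in Y$ satisfy $y'\ge y$.*

*Proof.* Regard the elements of $Q$ as quadruples of agents. An *$i$-line* is a maximal subset of $Q$ whose members agree outside coordinate $i$. By (1), every line is a chain. For each $i$ there are at most $n|A|=2ns$ such lines.

Let $t=\lceil|Y|/L\rceil$ and $Y_4=Y$. For $i=4,3,2,1$, obtain $Y_{i-1}$ from $Y_i$ by deleting the $t-1$ largest elements of $Y_i$ on each $i$-line, or all of them if there are fewer. In total at most $(t-1)L<|Y|$ elements are deleted, so there is some $y_0\in Y_0$.

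Every element of $Y_{i-1}$ has at least $t$ elements of $Y_i$ weakly above it on its $i$-line. Hence there are at least $t^4$ sequences $y_0\le y_1\le\dots\le y_4$ in which $y_i\in Y_i$ lies on the $i$-line through $y_{i-1}$. In such a sequence, $y_i$ has the first $i$ coordinates of $y_4$ and the remaining coordinates of $y_0$. Different sequences therefore have different last terms. ∎

For $1\le N\le|Q|$, let $\kappa(N)=\lceil(N/L)^4\rceil$. Lemma 5 implies that $1\le\kappa(N)\le N$. Below, "first" refers to the lexicographic order on quadruples of integers.

**Algorithm 1.** Given the skeleton and $F$, set $Y\leftarrow Q$. While $Y\ne\emptyset$:

1. Let $N=|Y|$. Let $y$ be the first element of $Y$ with at least $\kappa(N)$ elements of $Y$ weakly above it.
2. If $y\notin F$, write $0$ and delete $y$ from $Y$.
3. If $y\in F$, write $1$. Delete $y$ and the first $\kappa(N)-1$ elements of $Y$ strictly above it.

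Since $F$ is an antichain, an element of $F$ is deleted only when it is the selected element $y$. The output thus has exactly $|F|$ ones. Anyone who knows the skeleton can replay the algorithm from its output and recover $F$.

The output belongs to the set $\mathcal W_{|Q|}$, where $\mathcal W_0$ contains only the empty word and
$$\mathcal W_N=0\,\mathcal W_{N-1}\ \cup\ 1\,\mathcal W_{N-\kappa(N)}.\tag{2}$$
These sets depend only on $n$ and $s$. We estimate their sizes in the Appendix.

**Lemma 6.** *For $0<\lambda\le1$ and $k\ge0$, at most $\lambda^{-k}\exp(16ns\lambda^{3/4})$ words of $\mathcal W_{|Q|}$ have at most $k$ ones.*

### 3.2 The upper bound

**Theorem 2.** *The instances on $n$ agents with at most $m$ edges and lists of length at most $\Delta$ have at most*
$$e^{n\Delta/2}\Big(\frac{64\,n}{\ln n}\Big)^{4m/3}$$
*different nonempty polytopes.*

*Proof.* Fix a graph $\overline H$ with $s\le m$ edges. By Theorem 1 and Lemmas 4 and 6, for every $0<\lambda\le1$ the number of polytopes with this graph of stable edges is at most
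$$(4\Delta)^s\lambda^{-(m-s)}\exp(16ns\lambda^{3/4})=\lambda^{-m}\Big(4\Delta\lambda\, e^{16n\lambda^{3/4}}\Big)^s.\tag{3}$$
Choose $\lambda=(\ln n/(64n))^{4/3}$, so that $e^{16n\lambda^{3/4}}=n^{1/4}$. Then (3) equals
$$\Big(\frac{64\,n}{\ln n}\Big)^{4m/3}\Big(\frac{\beta\Delta}{n}\Big)^s,\qquad\text{where }\ \beta=\frac{(\ln n)^{4/3}}{64\,n^{1/12}}.\tag{4}$$
The function $\beta$ is largest at $\ln n=16$, where it is less than $1$. There are at most $(n^2/2)^s/s!$ graphs with $s$ edges. Summing (4) over all of them proves the bound. ∎

*Proof of Result 2.* The code consists of $m$, the graph $\overline H$, one integer representing the numbers of Lemma 4 with $\Delta=n$, and one integer representing the output of Algorithm 1. The last integer is the lexicographic rank of the output among the words of $\mathcal W_{|Q|}$ with at most $m-s$ ones.

Recursion (2) gives, in polynomial time, the number of words in each $\mathcal W_N$ with at most any given number of ones. From this table we can pass between a word and its rank one letter at a time. By (4), the code has length at most $\frac43m\log_2(64n/\ln n)+O(n^2)$. The decoder recovers the skeleton and $F$ and returns $(G',\prec')$, which is equivalent to the input by Theorem 1. ∎

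## 4 Constructing many polytopes

We now build instances in which almost every edge has many possible positions, and in which these positions can almost be read off from the stable matchings.

### 4.1 The gadget

Fix positive integers $q$ and $t$. Let
$$\Gamma=\mathbb Z_{2q+1}\times\mathbb Z_t\times\mathbb Z_2,\qquad d=|\Gamma|=2t(2q+1).$$
Write each coordinate as its least nonnegative residue, and order $\Gamma$ lexicographically.

A *gadget* is a copy of $K_{d,d}$ whose two sides, the men and the women, are each indexed by $\Gamma$. Man $x$ gives woman $y$ the *label* $y-x$. Woman $y$ gives man $x$ the label $x-y-(1,1,1)$. Everyone prefers smaller labels. If one end of an edge gives it the label $(a,i,\varepsilon)$, then the other end gives it $(2q-a,\,t-1-i,\,1-\varepsilon)$. This correspondence reverses the order of $\Gamma$.

A *block* is a set of $2t$ agents on one side whose indices share the first coordinate. A *twin pair* consists of two agents on one side whose indices share the first two coordinates.

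**Lemma 7.** *Assign a label $\ell(x)$ to each agent $x$ on one side of a gadget. Suppose that the first coordinate of $\ell$ is constant, the second is constant on each block, and the third is constant on each twin pair. Matching each $x$ to the agent to whom it gives the label $\ell(x)$ produces a perfect stable matching of the gadget.*

The proof is in the Appendix. The *neutral* matching of a gadget assigns $(q,0,0)$ to every man. In it, every agent of either side gives its partner a label with first coordinate $q$.

### 4.2 Joining gadgets

Take $h=\lfloor n/(2d)\rfloor$ disjoint numbered gadgets. They use $n'=2dh$ agents, and we leave the others isolated. A *cross graph* is a set of edges, each joining two different gadgets. It is *admissible* if it has at most $q$ edges between any two blocks.

A *decoration* gives each cross edge a *round* $r\in\{1,\dots,q\}$ and two *levels* $i,j\in\{0,\dots,t-1\}$. Edges between the same two blocks must receive different rounds. A decorated cross graph defines an instance as follows. For each cross edge $uw$, with $u$ in the lower-numbered gadget,

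- insert $w$ into the list of $u$ between the labels $(q+r,i,0)$ and $(q+r,i,1)$;
- insert $u$ into the list of $w$ between the labels $(2q+1-r,j,0)$ and $(2q+1-r,j,1)$.

Agents inserted at the same place are ordered by their numbers. Every insertion is among labels with first coordinate greater than $q$. So the union of the neutral matchings is stable, and the instance is solvable.

**Theorem 3.** *Let $\mathcal K$ be a set of admissible cross graphs with $k$ edges each. Their decorations give at least*
$$|\mathcal K|\,\Big(\frac{qt^2}{4e}\Big)^k$$
*different polytopes.*

*Proof.* We define test matchings that do not depend on the cross graph. Choose blocks $B,B'$ in different gadgets, with $B$ in the lower-numbered one. Choose twin pairs $T\subseteq B$ and $T'\subseteq B'$, a round $r$, and levels $i,j$. On the side of the gadget that contains $B$, put
$$\ell(x)=\begin{cases}(q+r,i,1)&x\in T,\\ (q+r,i,0)&x\in B\setminus T,\\ (q+r,0,0)&x\notin B.\end{cases}$$
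Do the same on the side containing $B'$, using $B',T',j$ and first coordinate $2q+1-r$. Use the neutral matching in all other gadgets. By Lemma 7 this defines a matching that no gadget edge blocks.

Only the agents on the two chosen sides have partners whose labels have first coordinate greater than $q$. A blocking edge must therefore be a cross edge $uw$ with $u$ on the first chosen side and $w$ on the second. If its decoration is $(r_0,i_0,j_0)$, then it blocks exactly when
$$(q+r_0,i_0,1)\le\ell(u)\qquad\text{and}\qquad(2q+1-r_0,j_0,1)\le\ell(w).$$
The first inequality forces $r_0\le r$ and the second forces $r_0\ge r$. So the edge blocks if and only if all of the following hold:

- $r_0=r$, $u\in B$ and $w\in B'$;
- $i>i_0$, or $i=i_0$ and $u\in T$;
- $j>j_0$, or $j=j_0$ and $w\in T'$.

Fix $B,B'$ and $r$. If there is no edge of round $r$ between these blocks, then all the corresponding tests are stable. Otherwise there is exactly one such edge $uw$. Among the unstable tests, exactly one then minimizes $i+j$, namely the test with $i=i_0$, $j=j_0$, $u\in T$ and $w\in T'$.

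The set of stable matchings thus determines the decorated cross graph, except for the choice of each endpoint within its twin pair. At most $4^k$ decorated graphs give the same polytope.

If there are $b\le q$ edges between two blocks, their rounds can be chosen in
$$q(q-1)\cdots(q-b+1)\ge(q!)^{b/q}\ge(q/e)^b$$
ways. Each member of $\mathcal K$ therefore has at least $(qt^2/e)^k$ decorations, and the theorem follows. ∎

### 4.3 Proofs of Results 1 and 3

*Proof of Result 1.* The upper bounds are Theorem 2 with $\Delta=n$ and with $m=n^2/2$ or $m=n^2/4$.

For the lower bounds, let $n$ be large and take
$$t=\big\lfloor(n/\ln n)^{1/3}\big\rfloor,\qquad q=4t^2 .$$
Then $d=O(n/\ln n)$ and $n'=n-O(n/\ln n)$. Two blocks span exactly $q$ pairs, so every cross graph is admissible.

The cross graph containing all pairs from different gadgets has
$$k=\tfrac12n'(n'-2d)=\tfrac12n^2-O(n^2/\ln n)$$
edges. Theorem 3, applied to this single graph, gives
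$$P(n)\ge(t^4/e)^k=(n/\ln n)^{2n^2/3}e^{O(n^2)}.$$
Keeping only the cross edges that join a man to a woman halves $k$ and makes the instance bipartite. This gives the lower bound for $P_{\rm bip}(n)$.

To obtain complete lists, pair off the unused agents as mutual first choices, leaving at most one over. In the bipartite case, each such pair consists of a man and a woman. Then append all missing edges of $K_n$, or of $K_{\lfloor n/2\rfloor,\lceil n/2\rceil}$, to the ends of the lists. Add the new pairs to the neutral matching and to every test matching. Each appended edge has a matched end that prefers its partner, so it blocks none of these matchings. The proof of Theorem 3 applies unchanged. ∎

*Proof of Result 3.* Put $\Lambda=(n/\ln n)^{2n^2/3}$, so that $P(n)=\Lambda e^{O(n^2)}$. Let $C\ge1$, and let $n$ be large in terms of $C$. The constants in $O(n^2)$ below do not depend on $C$. We bound three exceptional classes, using $\Delta=n$ and the fact that there are at most $2^{n^2}$ graphs $\overline H$.

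First, by Theorem 2, at most $\Lambda e^{O(n^2)-Cn^2}$ polytopes have an instance with at most $n^2/2-Cn^2/\ln n$ edges.

Second, $\beta\le n^{-1/13}$ for large $n$. By (4) with $m=n^2/2$, at most $\Lambda e^{O(n^2)-Cn^2/13}$ polytopes have $s>Cn^2/\ln n$.

Third, suppose that $s<n^2/(C\ln n)$. Apply (3) with $m=n^2/2$ and $\lambda=(C\ln n/n)^{4/3}$. Then $\lambda^{-m}=\Lambda C^{-2n^2/3}$, and the other factor is at most $(4n^{1+16C})^s=e^{O(n^2)}$. This class therefore contains at most $\Lambda C^{-2n^2/3}e^{O(n^2)}$ polytopes.

For a sufficiently large constant $C$, the three bounds sum to at most $e^{-n^2}P(n)$. ∎

## 5 Short preference lists

When lists are short, we also use the freedom to choose the cross graph.

*Proof of Result 4.* Put $m=n\Delta/2$. A graph with $k$ edges and maximum degree at most $\Delta$ carries at most $\Delta^{2k}$ preference systems. Hence the number of instances is at most
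$$\sum_{k\le m}\frac{(n^2\Delta^2/2)^k}{k!}\le(en\Delta)^m .$$
Together with Theorem 2, this proves the upper bound.

For the lower bound, let $n$ be large and set
$$t=\Big\lfloor\frac{\min\{\Delta,n^{1/3}\}}{\ln^2n}\Big\rfloor,\qquad q=\Big\lfloor\frac{\Delta}{t\ln n}\Big\rfloor .$$
Both tend to infinity. We have $d=\Theta(\Delta/\ln n)$ and $n'=(1-o(1))n$. Let
$$k=\Big\lfloor\Big(1-\frac1{\ln n}\Big)\frac{n'(\Delta-d)}2\Big\rfloor=(1-o(1))\,m .$$

Choose $k$ cross edges one at a time, each joining a man to a woman. Keep the cross graph admissible and its degrees at most $\Delta-d$. The resulting instances are bipartite and have lists of length at most $\Delta$.

At every step, at least $n'/(2\ln n)$ men and at least as many women have cross degree less than $\Delta-d$. They form at least $(1-o(1))n^2/(4\ln^2n)$ pairs. Of these pairs,

- at most $nd=O(n^{1+\alpha})$ lie within a gadget;
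- at most $k=O(n^{1+\alpha})$ have already been chosen;
- at most $4t^2k/q=O(nt^3\ln n)=O(n^2/\ln^5n)$ join two blocks that already have $q$ edges between them.

So there are always at least $n^2/(5\ln^2n)$ choices. The set $\mathcal K$ of cross graphs obtained satisfies
$$|\mathcal K|\ge\frac1{k!}\Big(\frac{n^2}{5\ln^2n}\Big)^k\ge\Big(\frac{n^{1-o(1)}}{\Delta}\Big)^k .$$
Since $qt^2=\Theta(\Delta t/\ln n)$, Theorem 3 gives at least $(n^{1-o(1)}t)^k$ polytopes. Finally, $t=n^{\min\{\alpha,1/3\}-o(1)}$, which proves the lower bound. ∎

## Appendix

**Proof of Lemma 2.** Since $uw$ is inner, some stable matching gives $u$ a partner worse than $w$. Another gives $w$ a partner worse than $u$, and by stability it gives $u$ a partner better than $w$. So there are stable matchings $M_1,M_2$ with
$$M_1(u)\prec_u w\prec_u M_2(u).$$
Choose them to minimize the sum, over $x\in V^1$, of the distance between $M_1(x)$ and $M_2(x)$ on the list of $x$. If $w$ prefers $M_1(w)$ to $u$, we are done. Suppose instead that $u\prec_wM_1(w)$.

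Let $U$ be the set of agents who strictly prefer $M_1$ to $M_2$, and let $W$ be the set of those who strictly prefer $M_2$. By Lemma 1(ii), every edge of $M_1\triangle M_2$ joins $U$ to $W$. We have $u\in U$. Stability of $M_2$ gives $M_2(w)\prec_wu$, so $w\in W$.

For $x\in U$, let $\sigma(x)$ be the favorite of $x$ among its neighbors $y\in W$ that satisfy $x\prec_yM_1(y)$. This is well defined because $M_2(x)$ is such a neighbor. For $y=\sigma(x)$, the stability of $M_1$ and $M_2$ gives
$$M_1(x)\prec_xy\preceq_xM_2(x),\qquad M_2(y)\preceq_yx\prec_yM_1(y).$$
The map $x\mapsto M_1(\sigma(x))$ sends $U$ to itself and has no fixed point. Let $R$ be one of its cycles. Obtain a matching $M_3\ne M_1$ from $M_1$ by rematching every $x\in R$ to $\sigma(x)$. Every agent of $V^1$ ranks its partner in $M_3$ weakly between its partners in $M_1$ and $M_2$.

We claim that $M_3$ is stable. A blocking edge with no end in $U$ would block $M_1$, and one with no end in $W$ would block $M_2$. So a blocking edge is $xy$ with $x\in U$ and $y\in W$. Then $x\prec_yM_3(y)\preceq_yM_1(y)$, and the definition of $\sigma$ gives $M_3(x)\preceq_x\sigma(x)\preceq_xy$. Thus $xy$ does not block, which proves the claim.

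Finally, $M_3(u)\preceq_u\sigma(u)\preceq_uw$, and $M_3(u)\ne w$ because $uw$ is not stable. The pair $(M_3,M_2)$ is therefore eligible and has a smaller sum, a contradiction. ∎

**Proof of Lemma 4.** For $a\in A$, let
$$p(a)=|\{b\in A:b\le a\}|-|\{b\in A:b\ge a\}|.$$
By Lemma 3, the function $p$ is strictly increasing and $p(v,u)=-p(u,v)$. In particular, $u$ ranks its stable partners $v$ in strictly decreasing order of $p(u,v)$.

Orient each stable edge so that its arc has $p\ge0$. Order all stable edges by $|p|$, breaking ties arbitrarily. For each edge, record its orientation and the number of adjacent edges that precede it. There are at most $2(2\Delta-1)\le4\Delta$ possible records.

The recorded counts determine the relative order of any two adjacent edges. Indeed, some edge has count zero, and any such edge precedes all the edges adjacent to it. Delete it, decrease their counts by one, and repeat.

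The list of an agent now consists of its outgoing edges in decreasing order, followed by its incoming edges in increasing order. All these steps take polynomial time. ∎

**Proof of Lemma 6.** The case $s=0$ is trivial. Let $Z(N)$ be the sum, over the words of $\mathcal W_N$, of $\lambda$ raised to the number of ones. It suffices to prove that $Z(N)\le\exp(2L\lambda^{3/4})$. By (2),
$$Z(0)=1,\qquad Z(N)=Z(N-1)+\lambda Z(N-\kappa(N)).$$
Define
$$\mu(x)=\min\{\lambda,\ \sqrt\lambda\,(L/x)^2\},\qquad g(N)=\sum_{j=1}^N\mu(j).$$
The function $\mu$ is nonincreasing and at most $1$. We show by induction that $Z(N)\le e^{g(N)}$.

Write $\mu=\mu(N)$ and $\kappa=\kappa(N)$. Since $g(N-1)-g(N-\kappa)\ge(\kappa-1)\mu$, the induction hypothesis gives
$$Z(N)\le e^{g(N-1)}\big(1+\lambda e^{-(\kappa-1)\mu}\big).$$
As $1+\mu\le e^\mu$, it is enough to check that $\lambda e^{-(\kappa-1)\mu}\le\mu$. This is clear if $\mu=\lambda$. Otherwise $\mu^2=\lambda(L/N)^4\ge\lambda/\kappa$, and
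$$e^{(\kappa-1)\mu}\ge1+(\kappa-1)\mu\ge\kappa\mu\ge\lambda/\mu .$$
This completes the induction.

The two expressions in the definition of $\mu(x)$ are equal at $x_0=L\lambda^{-1/4}$. Hence
$$g(N)\le\int_0^\infty\mu(x)\,dx=\lambda x_0+\frac{\sqrt\lambda\,L^2}{x_0}=2L\lambda^{3/4}.\qquad∎$$

**Proof of Lemma 7.** The partner assigned to $x$ has index $x+\ell(x)$ if $x$ is a man, and $x+\ell(x)+(1,1,1)$ if $x$ is a woman. The first coordinate of this index determines the block of $x$, and hence the second coordinate of $\ell(x)$. The second coordinate of the index then determines the twin pair of $x$, and hence all of $\ell(x)$. The third coordinate now determines $x$. So the assignment is injective and defines a perfect matching.

Suppose that $xy$ blocks it, with $x$ on the side where $\ell$ was assigned. Let $x'$ be the partner of $y$, and let $c$ be the label that $x$ gives to $y$. The labels at the two ends of an edge are ordered oppositely, so blocking means
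$$\ell(x')<c<\ell(x).$$
The outer labels have the same first coordinate, and therefore so does $c$. Thus $x$ and $x'$ give $y$ labels with the same first coordinate, which means that they lie in the same block. But then $\ell(x')$ and $\ell(x)$ agree in their first two coordinates, and no label lies strictly between them. This is a contradiction. ∎
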